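# A Logarithmic Approximation of Worst Case Expected Project Completion Time with Uncorrelated Activities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the worst case expected completion time of a project whose $m$ activity times are uncorrelated, with known means and variances and unrestricted support. The deflected linear decision rule of Chen, Sim, Sun and Zhang bounds this quantity by a second order cone program (SOCP). We ask how conservative the bound is, as measured by the factor by which the standard deviations must be inflated for the true worst case to reach it. We show that the factor is at most $\sqrt2\,m^{1/4}$ and that this order is attained. We then add one conic constraint for each pair of activities and prove that the factor drops to $O(\log m)$ on every acyclic network, for arbitrary means and variances. When the means are nonnegative, this gives an $O(\log m)$ approximation, by an SOCP of polynomial size, of both the worst case expected completion time and the associated resource allocation problem.

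## 1 Introduction

The study of projects with random activity times goes back to Malcolm et al. [14]. Computing the expected completion time is #P-hard even for independent discrete activity times (Hagstrom [12]), and the distributions are seldom known. A common remedy, in the spirit of Scarf [19], is to plan against the largest expected completion time that is consistent with a few moments.

This worst case is tractable when little is assumed about dependence. Meilijson and Nádas [15] and Birge and Maddox [6] treat marginal information. Ahipasaoglu, Natarajan and Shi [1] and Padmanabhan, Natarajan and Murthy [18] also allow known correlations within certain groups of activities. These models leave the remaining correlations to the adversary, so they cannot express that all activities are uncorrelated. When the entire covariance matrix is specified, the known exact formulations involve the completely positive cone or a quadratic lifting of the path polytope (Natarajan, Teo and Zheng [17], Natarajan and Teo [16]). For general linear recourse the problem is NP-hard (Bertsimas et al. [4]).

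Chen, Sim, Sun and Zhang [7, 8] introduced the *deflected linear decision rule*, which uses the entire covariance matrix and leads to an SOCP. They show that it recovers Scarf's solution of the newsvendor problem, and they report good numerical results on projects with independent activities. The rule has since been refined by Goh and Sim [11] and by Bertsimas, Sim and Zhang [5]. Because the SOCP sees independence only through the covariance matrix, the best it can hope to compute is the worst case over uncorrelated activity times. This raises two questions. How far is the SOCP from that worst case on a project network? Can a tractable model do substantially better?

In this paper, we answer both questions when the support is unrestricted, as in the newsvendor example of [7]. Let $\boldsymbol b$ and $\boldsymbol\sigma$ be the means and standard deviations of the $m$ activities. Let $Z_{UNC}$ be the worst case over uncorrelated activity times and $Z_{DLDR}$ the value of the SOCP of [7]. We prove that

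$$Z_{UNC}(\boldsymbol b,\boldsymbol\sigma)\le Z_{DLDR}(\boldsymbol b,\boldsymbol\sigma)\le Z_{UNC}(\boldsymbol b,\sqrt2\,m^{1/4}\boldsymbol\sigma),$$

and that the order $m^{1/4}$ cannot be improved. Our main result is a tighter SOCP, with $O(m^2)$ variables and constraints, whose value satisfies

$$Z_{UNC}(\boldsymbol b,\boldsymbol\sigma)\le Z_{PAIR}(\boldsymbol b,\boldsymbol\sigma)\le Z_{UNC}\big(\boldsymbol b,(C\log_2 m)\,\boldsymbol\sigma\big)$$

for an absolute constant $C$. Our constant is large, so the improvement in the guarantee is asymptotic. We know of no earlier polynomial time method with a subpolynomial guarantee for this problem. The closest result in spirit is that of Foussoul and Goyal [9], who obtain approximation guarantees for a different model, a multi-location newsvendor with uncorrelated demands.

The proof converts a solution of the SOCP into a random path whose arcs are sufficiently decorrelated. The path comes from a multiflow theorem of Lomonosov and Frank [10]. It is compared with the SOCP through a multiscale sum of the kind used in chaining (Talagrand [20]) and in the study of orthogonal series (Bednorz [3]).

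The paper proceeds as follows. Section 2 states the model, and Section 3 determines the loss of the deflected linear decision rule. Section 4 introduces a distance between activities and proves the main estimate. Section 5 presents the new SOCP and its guarantee. Section 6 concludes.

**Notations** Random variables carry a tilde, vectors and matrices are in bold face, and a prime denotes transposition. We write $\boldsymbol 1_e$ for a unit vector and $\boldsymbol M_e$ for row $e$ of $\boldsymbol M$, viewed as a vector. The Euclidean and operator norms are denoted by $\|\cdot\|$. If $\boldsymbol Y$ has singular values $s_i$, then $\|\boldsymbol Y\|_{(q)}=(\sum_i s_i^q)^{1/q}$.

## 2 A Project Management Model with Uncorrelated Activity Times

A project is an acyclic network with source $s$, sink $t$ and a set $\mathcal E$ of $m\ge2$ arcs, each lying on an $s$–$t$ path. Parallel arcs are allowed. Let $\mathcal X\subseteq\{0,1\}^{\mathcal E}$ be the set of incidence vectors of $s$–$t$ paths. Its convex hull $\mathcal P$ is the set of unit $s$–$t$ flows.

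Activity $e$ takes time $b_e+\sigma_e\tilde z_e$, where $\sigma_e\ge0$. With $\boldsymbol D=\mathrm{diag}(\boldsymbol\sigma)$, define

$$Z_{UNC}(\boldsymbol b,\boldsymbol\sigma)=\sup\Big\{\mathrm E\Big(\max_{\boldsymbol\chi\in\mathcal X}(\boldsymbol b+\boldsymbol D\tilde{\boldsymbol z})'\boldsymbol\chi\Big):\ \mathrm E(\tilde{\boldsymbol z})=\boldsymbol 0,\ \mathrm E(\tilde{\boldsymbol z}\tilde{\boldsymbol z}')=\boldsymbol I\Big\}.\tag{1}$$

For a random vector $\tilde{\boldsymbol y}$, let $\nu(\tilde{\boldsymbol y})=\mathrm{tr}\big(\mathrm{Cov}(\tilde{\boldsymbol y})^{1/2}\big)$. This is the nuclear norm of the operator whose rows are the centered components of $\tilde{\boldsymbol y}$ in $L^2$. Standard properties of the nuclear norm give, for any matrix $\boldsymbol H$,

$$\nu(\tilde{\boldsymbol y}+\tilde{\boldsymbol w})\le\nu(\tilde{\boldsymbol y})+\nu(\tilde{\boldsymbol w}),\qquad \nu(\boldsymbol H\tilde{\boldsymbol y})\le\|\boldsymbol H\|\,\nu(\tilde{\boldsymbol y}),\tag{2}$$

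$$\Big(\sum_i\mathrm{Var}(\tilde y_i)\Big)^{1/2}\le\nu(\tilde{\boldsymbol y})\le\sum_i\mathrm{Var}(\tilde y_i)^{1/2},\tag{3}$$

$$\nu(\tilde{\boldsymbol y})=\max\{\mathrm E(\tilde{\boldsymbol y}'\tilde{\boldsymbol u}):\ \mathrm E(\tilde{\boldsymbol u})=\boldsymbol 0,\ \mathrm E(\tilde{\boldsymbol u}\tilde{\boldsymbol u}')\preceq\boldsymbol I\}.\tag{4}$$

A *random path* is a random element of $\mathcal X$. For $\boldsymbol p\in\mathcal P$, let

$$\Gamma(\boldsymbol p)=\max\{\nu(\boldsymbol D\tilde{\boldsymbol\chi}):\ \tilde{\boldsymbol\chi}\text{ is a random path with mean }\boldsymbol p\}.$$

The following representation is essentially that of Natarajan and Teo [16].

**Proposition 1** *For every $\lambda\ge0$,*
$$Z_{UNC}(\boldsymbol b,\lambda\boldsymbol\sigma)=\max_{\boldsymbol p\in\mathcal P}\{\boldsymbol b'\boldsymbol p+\lambda\Gamma(\boldsymbol p)\}.$$

**Proof :** Given $\tilde{\boldsymbol z}$, let $\tilde{\boldsymbol\chi}$ be a longest path and $\boldsymbol p$ its mean. By (4), its expected length is at most $\boldsymbol b'\boldsymbol p+\lambda\nu(\boldsymbol D\tilde{\boldsymbol\chi})$.

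Conversely, given a random path $\tilde{\boldsymbol\chi}$ with mean $\boldsymbol p$, let $\tilde{\boldsymbol u}$ attain (4) for $\boldsymbol D\tilde{\boldsymbol\chi}$. Obtain $\tilde{\boldsymbol z}$ by adding to $\tilde{\boldsymbol u}$ an independent centered vector with covariance $\boldsymbol I-\mathrm E(\tilde{\boldsymbol u}\tilde{\boldsymbol u}')$. Then $\tilde{\boldsymbol z}$ is feasible in (1), and $\tilde{\boldsymbol\chi}$ has expected length $\boldsymbol b'\boldsymbol p+\lambda\nu(\boldsymbol D\tilde{\boldsymbol\chi})$. ∎

**Example 1: Ignoring the correlations**

By (3) and the Cauchy–Schwarz inequality,
$$\Gamma(\boldsymbol p)\le\sum_e\sigma_e\sqrt{p_e(1-p_e)}\le\sqrt m\,\Gamma(\boldsymbol p).$$
Using the middle expression in Proposition 1 gives the classical bound for unknown correlations (see [1]). That bound therefore inflates $\boldsymbol\sigma$ by at most $\sqrt m$. The factor is attained by two parallel chains, each of $m/2$ identical activities with unit variance. There the bound exceeds the mean path length by $m/2$, while $Z_{UNC}(\boldsymbol b,\lambda\boldsymbol\sigma)$ exceeds it by at most $\lambda\sqrt m/2$.

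## 3 Approximation via Deflected Linear Decision Rules

### 3.1 The model and its dual

The rule of [7] assigns an affine time $y_i^0+\boldsymbol y_i'\tilde{\boldsymbol z}$ to each node $i$ and pays for every violated precedence constraint at unit rate. Without support information, the expected violations are estimated by Scarf's bound. For a fixed resource allocation, Model (32) of [7] then reads

$$\begin{aligned}Z_{DLDR}(\boldsymbol b,\boldsymbol\sigma)=\inf\quad&y_t^0+\frac12\sum_{e\in\mathcal E}\Big(-r_e^0+\sqrt{(r_e^0)^2+\|\boldsymbol r_e\|^2}\Big)\\ \text{s.t.}\quad&r_e^0=y_j^0-y_i^0-b_e,\quad \boldsymbol r_e=\boldsymbol y_j-\boldsymbol y_i-\sigma_e\boldsymbol 1_e\qquad\forall e=(i,j)\in\mathcal E\\&y_s^0=0,\quad\boldsymbol y_s=\boldsymbol 0.\end{aligned}\tag{5}$$

Let $\boldsymbol A$ be the node-arc incidence matrix of the network.

**Proposition 2** *With $\boldsymbol M$ ranging over $m\times m$ matrices,*
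$$Z_{DLDR}(\boldsymbol b,\boldsymbol\sigma)=\max\big\{\boldsymbol b'\boldsymbol p+\mathrm{tr}(\boldsymbol{DM}):\ \boldsymbol p\in\mathcal P,\ \boldsymbol{AM}=\boldsymbol 0,\ \|\boldsymbol M_e\|^2\le p_e(1-p_e)\ \ \forall e\big\}.\tag{6}$$

**Proof :** The contribution of arc $e$ to the objective of (5) is the maximum of $-p_er_e^0-\boldsymbol M_e'\boldsymbol r_e$ over the ball $(p_e-\frac12)^2+\|\boldsymbol M_e\|^2\le\frac14$. The product of these balls is convex and compact, so we may exchange the infimum and the maximum. The infimum over the node times is finite exactly when $\boldsymbol p$ is a unit flow and $\boldsymbol{AM}=\boldsymbol 0$. It then equals $\boldsymbol b'\boldsymbol p+\mathrm{tr}(\boldsymbol{DM})$. ∎

### 3.2 Markov paths

To compare (6) with Proposition 1, we need random paths for which $\nu$ is large. Fix $\boldsymbol p\in\mathcal P$ and a set $T$ of arcs with positive flow. We treat $s$ and $t$ as dummy arcs that begin and end every path, with $p_s=p_t=\tilde\chi_s=\tilde\chi_t=1$.

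A *segment* from $e\in T\cup\{s\}$ to $f\in T\cup\{t\}$ is a directed path, possibly empty, from the head of $e$ to the tail of $f$ that uses no arc of $T$.

**Definition 1** *A routing for $T$ is an assignment of nonnegative weights to segments such that the segments starting at $e$ have total weight $p_e$, those ending at $f$ have total weight $p_f$, and those using an arc $a\notin T$ have total weight $p_a$. We write $R_{ef}$ for the total weight of the segments from $e$ to $f$.*

Any path decomposition of $\boldsymbol p$ yields a routing, and the average of two routings is a routing.

Given a routing, let each $e\in T\cup\{s\}$ independently draw a segment starting at $e$, with probability proportional to its weight. Following the draws from $s$ to $t$ gives the *Markov path* $\tilde{\boldsymbol\chi}$ of the routing. By induction in topological order, it uses each $e\in T$ with probability $p_e$. Hence it uses each segment with probability equal to the segment's weight, and its mean is $\boldsymbol p$.

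Put $q_{ef}=R_{ef}/p_e$ and $\boldsymbol q_e=(q_{ef})_{f\in T}$. For $f\in T$, define
$$\tilde\eta_f=\tilde\chi_f-\sum_{e\in T\cup\{s\}}q_{ef}\tilde\chi_e,\qquad v_f=\sum_{e\in T\cup\{s\}}R_{ef}(1-q_{ef}).$$
Let $\boldsymbol P=\mathrm{diag}(p_e:e\in T)$, and let $\boldsymbol Q$ be the $T\times T$ matrix with $Q_{fe}=R_{ef}/\sqrt{p_ep_f}$.

**Proposition 3**

(a) *We have $\|\boldsymbol Q\|\le1$, and $\boldsymbol P^{-1/2}\tilde{\boldsymbol\eta}$ differs from $(\boldsymbol I-\boldsymbol Q)\boldsymbol P^{-1/2}\tilde{\boldsymbol\chi}_T$ by a constant vector.*

(b) *The vector $\tilde{\boldsymbol\eta}$ has mean zero and covariance $\sum_{e\in T\cup\{s\}}p_e\big(\mathrm{diag}(\boldsymbol q_e)-\boldsymbol q_e\boldsymbol q_e'\big)$.*

(c) *We have $\nu(\boldsymbol P^{-1/2}\tilde{\boldsymbol\chi}_T)\ge\sum_{f\in T}\sqrt{v_f/(8p_f)}$.*

**Proof :** (a) For any vectors $\boldsymbol a$ and $\boldsymbol c$, the Cauchy–Schwarz inequality gives
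$$(\boldsymbol a'\boldsymbol{Qc})^2\le\Big(\sum_{e,f}a_f^2\frac{R_{ef}}{p_f}\Big)\Big(\sum_{e,f}c_e^2\frac{R_{ef}}{p_e}\Big)\le\|\boldsymbol a\|^2\|\boldsymbol c\|^2.$$
The second claim follows from the definition of $\tilde{\boldsymbol\eta}$.

(b) Let $\tilde J_{ef}$ indicate that the segment drawn by $e$ ends at $f$. Then $\tilde\eta_f=\sum_e\tilde\chi_e(\tilde J_{ef}-q_{ef})$. Since $\tilde\chi_e$ depends only on draws that precede $e$ in topological order, the terms have mean zero, and terms with different $e$ are orthogonal. The terms with a given $e$ have covariance matrix $p_e(\mathrm{diag}(\boldsymbol q_e)-\boldsymbol q_e\boldsymbol q_e')$.

(c) The matrix in (b) is diagonally dominant with diagonal $\boldsymbol v$, so it is at most $2\,\mathrm{diag}(\boldsymbol v)$ in the semidefinite order. We may thus use $\tilde u_f=\tilde\eta_f/\sqrt{2v_f}$ in (4), with $\tilde u_f=0$ when $v_f=0$. This gives $\nu(\boldsymbol P^{-1/2}\tilde{\boldsymbol\eta})\ge\sum_f\sqrt{v_f/(2p_f)}$. Now apply (2) and (a), with $\|\boldsymbol I-\boldsymbol Q\|\le2$. ∎

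### 3.3 The loss of the deflected linear decision rule

**Theorem 1**

(a) *For every project,*
$$Z_{UNC}(\boldsymbol b,\boldsymbol\sigma)\le Z_{DLDR}(\boldsymbol b,\boldsymbol\sigma)\le Z_{UNC}(\boldsymbol b,\sqrt2\,m^{1/4}\boldsymbol\sigma).$$

(b) *For infinitely many $m$, there is a series-parallel project with positive means for which*
$$Z_{DLDR}(\boldsymbol b,\boldsymbol\sigma)>Z_{UNC}\big(\boldsymbol b,\tfrac16m^{1/4}\boldsymbol\sigma\big).$$

**Proof :** (a) The first inequality is the validity of the bound in [7]. In terms of (6), take a longest path $\tilde{\boldsymbol\chi}$ and set $\boldsymbol p=\mathrm E(\tilde{\boldsymbol\chi})$ and $\boldsymbol M=\mathrm E(\tilde{\boldsymbol\chi}\tilde{\boldsymbol z}')$. Then $\boldsymbol{AM}=\boldsymbol 0$ because $\boldsymbol A\tilde{\boldsymbol\chi}$ is constant, and $\|\boldsymbol M_e\|^2\le\mathrm{Var}(\tilde\chi_e)$ by Bessel's inequality.

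For the second inequality, let $(\boldsymbol p,\boldsymbol M)$ be feasible in (6). Let $T$ contain all arcs with positive flow, and discard the other rows of $\boldsymbol M$, which vanish. Let $\pi_i$ be the flow through node $i$. Use the routing with $R_{ef}=p_ep_f/\pi_i$ whenever $e$ enters $i$ and $f$ leaves $i$.

By Proposition 3(b), the matrix $\boldsymbol\Pi=\mathrm{Cov}(\boldsymbol P^{-1/2}\tilde{\boldsymbol\eta})$ is block diagonal. Its block on the arcs leaving $i$ is $\boldsymbol I-\boldsymbol\omega\boldsymbol\omega'$, where $\omega_f=\sqrt{p_f/\pi_i}$. Thus $\boldsymbol\Pi$ is an orthogonal projection.

Put $\boldsymbol N=(\boldsymbol I-\boldsymbol Q)\boldsymbol P^{-1/2}\boldsymbol M$. For every node $i\ne t$ with $\pi_i>0$,
$$\sum_{f\in T\text{ leaving }i}\sqrt{p_f}\,\boldsymbol N_f=\sum_{f\in T\text{ leaving }i}\boldsymbol M_f-\sum_{e\in T\text{ entering }i}\boldsymbol M_e=\boldsymbol 0.$$
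Hence $\boldsymbol{\Pi N}=\boldsymbol N$. Moreover, $\|\boldsymbol N\|_{(2)}\le2\|\boldsymbol P^{-1/2}\boldsymbol M\|_{(2)}\le2\sqrt m$.

The matrix $\boldsymbol Q$ is nilpotent, so we can define $\boldsymbol L=\boldsymbol{DP}^{1/2}(\boldsymbol I-\boldsymbol Q)^{-1}\boldsymbol\Pi$, with $\boldsymbol D$ restricted to $T$. Then $\boldsymbol{DM}=\boldsymbol{LN}$. By Proposition 3(a), $\boldsymbol{LL}'=\mathrm{Cov}(\boldsymbol D\tilde{\boldsymbol\chi}_T)$, and so $\|\boldsymbol L\|_{(1)}\le\Gamma(\boldsymbol p)$.

Singular values in decreasing order satisfy $\sum_is_i(\boldsymbol{LN})^\alpha\le\sum_is_i(\boldsymbol L)^\alpha s_i(\boldsymbol N)^\alpha$ for all $\alpha>0$ (see [13, Section 3.3]). Together with Hölder's inequality, this gives
$$\|\boldsymbol{DM}\|_{(2/3)}\le\|\boldsymbol L\|_{(1)}\|\boldsymbol N\|_{(2)}\le2\sqrt m\,\Gamma(\boldsymbol p).$$
By (3), we also have $\|\boldsymbol{DM}\|_{(2)}^2\le\sum_e\sigma_e^2p_e(1-p_e)\le\Gamma(\boldsymbol p)^2$. Another application of Hölder's inequality yields
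$$\mathrm{tr}(\boldsymbol{DM})\le\|\boldsymbol{DM}\|_{(1)}\le\|\boldsymbol{DM}\|_{(2/3)}^{1/2}\|\boldsymbol{DM}\|_{(2)}^{1/2}\le\sqrt2\,m^{1/4}\,\Gamma(\boldsymbol p).$$
Proposition 1 completes the argument.

(b) Let $n\ge2$. Join $s$ to $t$ by a deterministic arc of length $2n^2$ and, in parallel, by a chain of $n$ stages. Each stage has one random arc, with $b_e=2n$ and $\sigma_e=1$, in parallel with $n$ deterministic arcs of length $n$. Thus $m=n^2+n+1\le2n^2$.

Under standard deviations $\lambda\boldsymbol\sigma$, the completion time exceeds $2n^2$ by
$$\Big(\sum_{i=1}^n\max\{\lambda\tilde z_i,-n\}\Big)^+\le\lambda\Big(\sum_{i=1}^n\tilde z_i\Big)^++\sum_{i=1}^n(-\lambda\tilde z_i-n)^+.$$
Since $(a-n)^+\le a^2/(4n)$, the expectation is at most $\lambda\sqrt n/2+\lambda^2/4$. For $\lambda=m^{1/4}/6\le\sqrt n/5$, this is at most $0.11\,n$.

In (6), send flow $1/2$ along the direct arc and give it a zero row in $\boldsymbol M$. In each stage, give the random arc $e$ the flow $1/2-1/(8n)$ and the row $\boldsymbol 1_e/4$. Give each of the other arcs of that stage the flow $1/(8n^2)$ and the row $-\boldsymbol 1_e/(4n)$. This solution is feasible and has value $2n^2+n/8$. ∎

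Both sides of the inequality in (b) are continuous in $(\boldsymbol b,\boldsymbol\sigma)$. The gap therefore persists when the deterministic arcs receive small positive variances, in which case none of them is redundant.

## 4 Approximation via Distances between Activities

The example exposes the weakness of (6). A collection of $k$ arcs with total flow $\epsilon$ can absorb a discrepancy of about $\sqrt{k\epsilon}$ between two rows of $\boldsymbol M$, whereas a random path permits only $\sqrt\epsilon$. In this section we show that, up to a logarithmic factor, this is the only weakness. The flow $\boldsymbol p\in\mathcal P$ is fixed throughout.

### 4.1 A distance between activities

Call $\boldsymbol\xi\in\Re^{\mathcal E}$ *admissible* if it satisfies flow conservation at every node other than $s$ and $t$, and $|\xi_a|\le p_a$ for all $a$. Define
$$\rho(e,f)=\max\{\xi_e-\xi_f:\ \boldsymbol\xi\text{ is admissible}\}.$$

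**Proposition 4** *The function $\rho$ is a pseudometric, and*
$$|p_e-p_f|\le\rho(e,f)\le p_e+p_f.\tag{7}$$
*Moreover, every random path with mean $\boldsymbol p$ satisfies*
$$\mathrm E\big((\tilde\chi_e-\tilde\chi_f)^2\big)\le\rho(e,f).\tag{8}$$

**Proof :** The admissible set is symmetric about the origin and contains $\boldsymbol p$. The first two claims follow. For (8), take $\boldsymbol\xi=\mathrm E(\tilde\chi_e\tilde{\boldsymbol\chi})-\mathrm E(\tilde\chi_f\tilde{\boldsymbol\chi})$, which is a difference of two flows lying between $\boldsymbol 0$ and $\boldsymbol p$. ∎

### 4.2 A routing that separates all pairs

The distance $\rho$ is defined one pair at a time, and different pairs may rely on the same arcs. We need a single routing that works for all pairs. The following theorem provides it. We use the form stated in Babenko and Karzanov [2, Theorem 1.1].

**Theorem 2** *(Lomonosov; Frank [10]) Consider a directed network with nonnegative integer capacities and a set of terminal nodes. Suppose that entering and leaving capacities are equal at every other node. For a terminal $u$, let $c_u$ be the least capacity leaving a node set that contains $u$ and no other terminal. Then the largest total weight of a packing, within the capacities, of directed paths between distinct terminals is $\sum_uc_u$.*

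The theorem extends to rational capacities by scaling. It extends to real capacities by compactness, since the balance conditions define a rational polyhedral cone.

In an optimal packing, the paths starting at $u$ have weight at most $c_u$, and hence exactly $c_u$. No path of positive weight has a terminal in its interior, since splitting such a path would increase the total weight.

**Proposition 5** *Every set $T$ of arcs with positive flow has a routing such that*
$$p_e+p_f-2R_{ef}\ge\rho(e,f)/8\qquad\forall e,f\in T.\tag{9}$$

**Proof :** Start with any routing $R^0$. Call an ordered pair $(e,f)\in T\times T$ *tied* if $R^0_{ef}>\frac12\max\{p_e,p_f\}$. Each arc is the first member of at most one tied pair and the second member of at most one.

If $(e,f)$ is not tied, then $p_e+p_f-2R^0_{ef}\ge\min\{p_e,p_f\}$. The same expression is at least $|p_e-p_f|$, because $R^0_{ef}\le\min\{p_e,p_f\}$. Averaging these bounds and using (7),
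$$p_e+p_f-2R^0_{ef}\ge\tfrac12\max\{p_e,p_f\}\ge\rho(e,f)/4.\tag{10}$$

To handle the tied pairs, we form an auxiliary network with capacities $\boldsymbol p$. Replace each arc $e=(i,j)\in T$ by two arcs $(i,e^-)$ and $(e^+,j)$ of capacity $p_e$, where $e^-$ and $e^+$ are new nodes. For each tied pair $(e,f)$, identify $e^+$ with $f^-$. The terminals are $s$, $t$ and the new nodes. All other nodes are balanced.

Take an optimal packing from Theorem 2. Its paths correspond to segments. The unused capacity is balanced at the nonterminal nodes, and these nodes span an acyclic graph, so the unused capacity also decomposes into segments. The two collections together form a routing $R^1$.

Let $(e,f)$ be tied, let $u$ be its terminal, and let the node set $U$ attain $c_u$. Write $\mathrm{out}(U)$ and $\mathrm{in}(U)$ for the capacities leaving and entering $U$. The paths of the packing that start at $u$ are segments from $e$ that do not end at $f$. Hence $p_e-R^1_{ef}\ge\mathrm{out}(U)$. By balance, $\mathrm{out}(U)-\mathrm{in}(U)=p_e-p_f$. Therefore
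$$p_e+p_f-2R^1_{ef}\ge\mathrm{out}(U)+\mathrm{in}(U).$$

Copy any admissible $\boldsymbol\xi$ to the auxiliary network, giving both halves of a replaced arc the value of that arc. Its net outflow from $U$ is $\xi_e-\xi_f$, and this cannot exceed $\mathrm{out}(U)+\mathrm{in}(U)$. Thus, for every tied pair,
$$p_e+p_f-2R^1_{ef}\ge\rho(e,f).\tag{11}$$
The left side of (9) is nonnegative for every routing. By (10) and (11), the average of $R^0$ and $R^1$ satisfies (9). ∎

### 4.3 Separated activities

We divide the arcs that matter into two groups:
$$\mathcal E_-=\{e:\sigma_e>0,\ 0<p_e\le2/3\},\qquad\mathcal E_+=\{e:\sigma_e>0,\ 2/3<p_e<1\}.$$
Set $\theta_e=p_e$ on $\mathcal E_-$ and $\theta_e=1-p_e$ on $\mathcal E_+$. In both groups,
$$\theta_e/3\le p_e(1-p_e)\le\theta_e.\tag{12}$$

The next result shows that pairwise separation is enough for the contributions of different arcs to add up.

**Proposition 6** *Let $T$ be a subset of $\mathcal E_-$ or of $\mathcal E_+$. Suppose the numbers $\delta_e\in(0,\sqrt{\theta_e}\,]$ satisfy $\rho(e,f)\ge\max\{\delta_e^2,\delta_f^2\}$ for all distinct $e,f\in T$. Then some random path with mean $\boldsymbol p$ satisfies*
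$$\nu\Big(\big(\tilde\chi_e/\sqrt{\theta_e}\big)_{e\in T}\Big)\ge\frac1{14}\sum_{e\in T}\frac{\delta_e}{\sqrt{\theta_e}}.\tag{13}$$

**Proof :** Take the Markov path of the routing in Proposition 5, and denote the left side of (13) by $\nu_T$.

*Case 1: $T\subseteq\mathcal E_-$.* Say that $e\in T$ *feeds* $f\in T$ if $q_{ef}>1/2$. Let $T_0$, $T_1$ and $T_2$ consist of the arcs with no feeder, one feeder, and at least two feeders. Each arc feeds at most one arc. Hence $|T_1|+2|T_2|\le|T|$, that is, $|T_2|\le|T_0|$.

If $e\in T\cup\{s\}$ is not a feeder of $f$, then $1-q_{ef}\ge1/3$. For $e=s$, this holds because $q_{sf}\le p_f\le2/3$. Consequently $v_f\ge p_f/3$ for $f\in T_0$. If $f\in T_1$ has feeder $e$, then (9) gives
$$v_f\ge q_{ef}(p_e-R_{ef})+\tfrac13(p_f-R_{ef})\ge\tfrac13(p_e+p_f-2R_{ef})\ge\delta_f^2/24.$$
Since $\delta_f\le\sqrt{p_f}$ for all $f\in T$,
$$\sum_{f\in T}\sqrt{\frac{v_f}{p_f}}\ge\frac{|T_0|+|T_2|}{2\sqrt3}+\sum_{f\in T_1}\frac{\delta_f}{\sqrt{24p_f}}\ge\frac1{\sqrt{24}}\sum_{f\in T}\frac{\delta_f}{\sqrt{p_f}}.$$
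Proposition 3(c) gives (13), because $\sqrt{8\cdot24}<14$.

*Case 2: $T\subseteq\mathcal E_+$.* Number the arcs of $T$ as $1,\dots,n$ in topological order, and give $s$ the number $0$. For $i=1,\dots,n$, put
$$R_i=R_{i-1,i}=\mathrm E(\tilde\chi_{i-1}\tilde\chi_i),\qquad\alpha_i=p_{i-1}-R_i,\qquad\beta_i=p_i-R_i.$$
Then $R_i\ge p_{i-1}+p_i-1\ge1/3$. We have $\alpha_1=\theta_1$, and (9) gives $\alpha_i+\beta_i\ge\delta_i^2/8$ for $i\ge2$.

Given that the Markov path uses an arc of $T$, its parts before and after that arc are independent. Hence the variables $\tilde\zeta_i=\tilde\chi_{i-1}(\tilde\chi_i-R_i/p_{i-1})$ are martingale differences. They satisfy
$$\mathrm E(\tilde\zeta_i\tilde\chi_i)=\mathrm E(\tilde\zeta_i^2)=R_i\alpha_i/p_{i-1}\ge\alpha_i/3.$$
Likewise, the variables $\tilde\chi_i(\tilde\chi_{i-1}-R_i/p_i)$, $i\ge2$, are martingale differences in reverse time. The variance of each equals its covariance with $\tilde\chi_{i-1}$, namely $R_i\beta_i/p_i\ge\beta_i/3$. Normalizing each family and using it in (4), we obtain
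$$\nu_T\ge\sum_{i=1}^n\sqrt{\frac{\alpha_i}{3\theta_i}},\qquad\nu_T\ge\sum_{i=2}^n\sqrt{\frac{\beta_i}{3\theta_{i-1}}}.\tag{14}$$

We claim that, for $i\ge2$,
$$\frac{\alpha_i}{\theta_i}+\frac{\beta_i}{\theta_{i-1}}\ge\frac{\delta_i^2}{16\theta_i}.$$
If $\theta_{i-1}\le2\theta_i$, this follows from $\alpha_i+\beta_i\ge\delta_i^2/8$. Otherwise $\beta_i\ge p_i-p_{i-1}=\theta_{i-1}-\theta_i>\theta_{i-1}/2$, and the claim follows from $\delta_i^2\le\theta_i$. For $i=1$, the term $\alpha_1/\theta_1=1$ alone satisfies the bound.

Adding the inequalities in (14) now gives $2\nu_T\ge\frac1{4\sqrt3}\sum_i\delta_i/\sqrt{\theta_i}$. This proves (13), because $8\sqrt3<14$. ∎

### 4.4 Bound on the objective function

**Theorem 3** *There is an absolute constant $C$ with the following property. If the $m\times m$ matrix $\boldsymbol M$ satisfies*
$$\|\boldsymbol M_e\|^2\le p_e(1-p_e),\qquad\|\boldsymbol M_e-\boldsymbol M_f\|^2\le\rho(e,f)\qquad\forall e,f\in\mathcal E,$$
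*then $\mathrm{tr}(\boldsymbol{DM})\le(C\log_2m)\,\Gamma(\boldsymbol p)$.*

**Proof :** Write $\Gamma=\Gamma(\boldsymbol p)$ and $\kappa=28$. The rows of $\boldsymbol{DM}$ outside $\mathcal E_-\cup\mathcal E_+$ vanish. Fix a nonempty group $\mathcal G\in\{\mathcal E_-,\mathcal E_+\}$, and let $\boldsymbol Y$ consist of the rows of $\boldsymbol{DM}$ in $\mathcal G$. It suffices to bound $\|\boldsymbol Y\|_{(1)}$.

For $e\in\mathcal G$ and $k=0,1,2,\dots$, define a radius, a ball and the total variance in the ball by
$$\delta_{ek}=\kappa^{-k}\sqrt{\theta_e/2},\qquad B_{ek}=\{f\in\mathcal G:\rho(e,f)\le\delta_{ek}^2\},\qquad\mu_{ek}=\sum_{f\in B_{ek}}\sigma_f^2.$$
By (7),
$$\theta_e/2\le\theta_f\le2\theta_e\qquad\forall f\in B_{ek}.\tag{15}$$
We compare both $\|\boldsymbol Y\|_{(1)}$ and $\Gamma$ with the sum
$$\Phi=\sum_{e\in\mathcal G}\sum_{k\ge0}a_{ek},\qquad a_{ek}=\frac{\sigma_e^2\,\delta_{ek}}{\sqrt{\mu_{ek}}}.$$
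This sum is finite because $\mu_{ek}\ge\sigma_e^2$.

*Step 1: We have $\|\boldsymbol Y\|_{(1)}\le3\kappa\Phi$.* Let $\boldsymbol G=\boldsymbol{YY}'$, and let $\ell_e(\tau)$ be diagonal entry $e$ of $\boldsymbol G(\boldsymbol G+\tau\boldsymbol I)^{-1}$. Diagonalizing $\boldsymbol G$ shows that
$$\|\boldsymbol Y\|_{(1)}=\frac1\pi\sum_{e\in\mathcal G}\int_0^\infty\ell_e(\tau)\frac{d\tau}{\sqrt\tau},\qquad\ell_e(\tau)=\min_{\boldsymbol c}\Big\{\|\boldsymbol c\|^2+\frac{\|\boldsymbol Y'(\boldsymbol 1_e-\boldsymbol c)\|^2}\tau\Big\}.$$

Choose $c_f=\sigma_e\sigma_f/\mu_{ek}$ on $B_{ek}$ and $c_f=0$ elsewhere. Then $\boldsymbol Y'(\boldsymbol 1_e-\boldsymbol c)$ is $\sigma_e$ times a weighted average of the vectors $\boldsymbol M_e-\boldsymbol M_f$, $f\in B_{ek}$. Hence
$$\ell_e(\tau)\le\sigma_e^2\Big(\frac1{\mu_{ek}}+\frac{\delta_{ek}^2}\tau\Big).\tag{16}$$
The choice $\boldsymbol c=\boldsymbol 0$ gives $\ell_e(\tau)\le2\sigma_e^2\delta_{e0}^2/\tau$.

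For fixed $e$, the numbers $\tau_k=\delta_{ek}^2\mu_{ek}$ decrease to zero. Put $\tau_{-1}=\infty$. For $\tau_k\le\tau<\tau_{k-1}$, we have
$$\ell_e(\tau)\le2\sigma_e^2\min\Big\{\frac1{\mu_{ek}},\frac{\kappa^2\delta_{ek}^2}\tau\Big\}.$$
The first bound comes from (16) at $k$. The second comes from (16) at $k-1$, or from $\boldsymbol c=\boldsymbol 0$ when $k=0$. Since $\int_0^\infty\min\{\alpha,\beta/\tau\}\,\tau^{-1/2}d\tau=4\sqrt{\alpha\beta}$, this interval contributes at most $8\kappa a_{ek}$ to the integral. Summing and using $8/\pi<3$ proves the claim.

*Step 2: Reduction to $O(\log m)$ classes.* Call $(e,k)$ *regular* if $\mu_{e,k+1}\ge\mu_{ek}/(4\kappa^2)$. If $(e,k)$ is not regular, then $a_{ek}<a_{e,k+1}/2$. The regular pairs therefore contribute at least $\Phi/2$ to the sum.

Let $w_{ek}=\theta_e\mu_{ek}$ and $W=\max_{e\in\mathcal G}\theta_e\sigma_e^2$. By (3) and (12), $W\le3\Gamma^2$. By (15), $w_{ek}\le2mW$. Since $\theta_e\sigma_e^2\le w_{ek}$,
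$$a_{ek}=\frac{\kappa^{-k}\theta_e\sigma_e^2}{\sqrt{2w_{ek}}}\le\kappa^{-k}\sqrt{w_{ek}/2}.$$
Thus the pairs with $w_{ek}<W/m^2$ contribute at most $\sqrt W\le2\Gamma$ in total.

The remaining regular pairs fall into at most $3\log_2m+2$ classes of the form $w\le w_{ek}<2w$. We show that each class contributes at most $12\kappa^2\Gamma$.

*Step 3: Selection of separated arcs.* Fix a class. For each arc $e$ that occurs in it, let $k(e)$ be the least index with which it occurs, and write $\delta_e=\delta_{e,k(e)}$. Summing a geometric series, the pairs of the class that involve $e$ contribute at most $2\sigma_e^2\delta_e\sqrt{\theta_e/w}$.

Among these arcs, repeatedly select a remaining arc $e$ with the largest $\delta_e$, and delete all remaining arcs in $B_{e,k(e)}$. The set $T$ of selected arcs satisfies the hypotheses of Proposition 6.

The arcs $f$ deleted together with $e$ have $\delta_f\le\delta_e$ and $\theta_f\le2\theta_e$, and their variances sum to at most $2w/\theta_e$. The contribution of the class is therefore at most
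$$\sum_{e\in T}2\cdot\frac{2w}{\theta_e}\cdot\delta_e\sqrt{\frac{2\theta_e}w}\le6\sqrt w\,S,\qquad\text{where }S=\sum_{e\in T}\frac{\delta_e}{\sqrt{\theta_e}}.\tag{17}$$

*Step 4: Comparison with $\Gamma$.* Let $\tilde{\boldsymbol\chi}$ be the random path given by Proposition 6 for $T$. For $e\in T$, write $\hat B_e=B_{e,k(e)+1}$ and $\hat\mu_e=\mu_{e,k(e)+1}$. The balls $\hat B_e$ are disjoint, by the triangle inequality for $\rho$. Regularity gives $\theta_e\hat\mu_e\ge w/(4\kappa^2)$. Define
$$\tilde y_e=\frac1{\hat\mu_e\sqrt{\theta_e}}\sum_{f\in\hat B_e}\sigma_f^2\tilde\chi_f,\qquad e\in T.$$

By (8) and Jensen's inequality, $\tilde y_e-\tilde\chi_e/\sqrt{\theta_e}$ has standard deviation at most $\delta_e/(\kappa\sqrt{\theta_e})$. Hence (2), (3) and (13) give
$$\nu(\tilde{\boldsymbol y})\ge\frac S{14}-\frac S\kappa=\frac S\kappa.$$

On the other hand, $\tilde{\boldsymbol y}=\boldsymbol{HD}\tilde{\boldsymbol\chi}$, where $H_{ef}=\sigma_f/(\hat\mu_e\sqrt{\theta_e})$ for $f\in\hat B_e$ and $H_{ef}=0$ otherwise. The rows of $\boldsymbol H$ have disjoint supports and squared norms $1/(\theta_e\hat\mu_e)\le4\kappa^2/w$. By (2), $\nu(\tilde{\boldsymbol y})\le2\kappa\Gamma/\sqrt w$. It follows that $\sqrt w\,S\le2\kappa^2\Gamma$. By (17), the class contributes at most $12\kappa^2\Gamma$.

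Combining Steps 2 to 4 and using $m\ge2$,
$$\Phi\le2\big(2\Gamma+12\kappa^2(3\log_2m+2)\Gamma\big)\le121\kappa^2(\log_2m)\,\Gamma.$$
Applying Step 1 to both groups proves the theorem with $C=726\kappa^3$. ∎

## 5 The Pairwise Second Order Cone Model

It remains to impose the hypothesis of Theorem 3 while $\boldsymbol p$ is a variable. For each arc $e$ we introduce a vector $\boldsymbol X_e$, which represents the flow carried by the paths through $e$:

$$\begin{aligned}Z_{PAIR}(\boldsymbol b,\boldsymbol\sigma)=\max\quad&\boldsymbol b'\boldsymbol p+\mathrm{tr}(\boldsymbol{DM})\\ \text{s.t.}\quad&\boldsymbol p\in\mathcal P,\quad\boldsymbol{AM}=\boldsymbol 0\\&\|\boldsymbol M_e\|^2\le p_e(1-p_e)&&\forall e\in\mathcal E\\&\boldsymbol X_e\text{ is an }s\text{–}t\text{ flow of value }p_e&&\forall e\in\mathcal E\\&\boldsymbol 0\le\boldsymbol X_e\le\boldsymbol p,\quad X_{ee}=p_e&&\forall e\in\mathcal E\\&\|\boldsymbol M_e-\boldsymbol M_f\|^2\le p_e+p_f-X_{ef}-X_{fe}&&\forall e,f\in\mathcal E.\end{aligned}\tag{18}$$

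This is an SOCP with $O(m^2)$ variables and linear constraints, and $O(m^2)$ cones of dimension $O(m)$. The routings and balls of Section 4 appear only in its analysis.

**Theorem 4** *Let $\lambda=\min\{\sqrt2\,m^{1/4},\,C\log_2m\}$, with $C$ as in Theorem 3. For every project, every $\boldsymbol b$ and every $\boldsymbol\sigma\ge\boldsymbol 0$, the following hold.*

(a) *We have $Z_{PAIR}(\boldsymbol b,\boldsymbol\sigma)\le Z_{DLDR}(\boldsymbol b,\boldsymbol\sigma)$ and*
$$Z_{UNC}(\boldsymbol b,\boldsymbol\sigma)\le Z_{PAIR}(\boldsymbol b,\boldsymbol\sigma)\le Z_{UNC}(\boldsymbol b,\lambda\boldsymbol\sigma).$$

(b) *If $\boldsymbol b\ge\boldsymbol 0$, then $Z_{PAIR}(\boldsymbol b,\boldsymbol\sigma)\le\lambda Z_{UNC}(\boldsymbol b,\boldsymbol\sigma)$.*

(c) *Let $Z_0=\max_{\boldsymbol p\in\mathcal P}\boldsymbol b'\boldsymbol p$ be the nominal completion time. The expected delays beyond it satisfy*
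$$Z_{PAIR}(\boldsymbol b,\boldsymbol\sigma)-Z_0\le\lambda^2\big(Z_{UNC}(\boldsymbol b,\boldsymbol\sigma)-Z_0\big).$$

**Proof :** (a) Model (18) contains all the constraints of (6), so $Z_{PAIR}\le Z_{DLDR}$.

Given $\tilde{\boldsymbol z}$ and a longest path $\tilde{\boldsymbol\chi}$, set $\boldsymbol p=\mathrm E(\tilde{\boldsymbol\chi})$, $\boldsymbol M=\mathrm E(\tilde{\boldsymbol\chi}\tilde{\boldsymbol z}')$ and $\boldsymbol X_e=\mathrm E(\tilde\chi_e\tilde{\boldsymbol\chi})$. The constraints of (6) hold as in Theorem 1, and those on $\boldsymbol X_e$ are immediate. The last constraint of (18) is Bessel's inequality for $\tilde\chi_e-\tilde\chi_f$. The objective equals the expected completion time, so $Z_{UNC}\le Z_{PAIR}$.

Conversely, take any feasible solution of (18). The vector $\boldsymbol\xi=\boldsymbol X_e-\boldsymbol X_f$ is admissible, and
$$\xi_e-\xi_f=p_e+p_f-X_{ef}-X_{fe}.$$
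Hence $\|\boldsymbol M_e-\boldsymbol M_f\|^2\le\rho(e,f)$. Theorem 3 and the proof of Theorem 1 give $\mathrm{tr}(\boldsymbol{DM})\le\lambda\Gamma(\boldsymbol p)$. Now apply Proposition 1.

(b) Since $\lambda\ge1$ and $\boldsymbol b'\boldsymbol p\ge0$, we have $\boldsymbol b'\boldsymbol p+\lambda\Gamma(\boldsymbol p)\le\lambda(\boldsymbol b'\boldsymbol p+\Gamma(\boldsymbol p))$.

(c) Let $\tilde{\boldsymbol z}$ be feasible in (1). The mixture that equals $\lambda\tilde{\boldsymbol z}$ with probability $\lambda^{-2}$, and $\boldsymbol 0$ otherwise, is also feasible. Therefore
$$Z_{UNC}(\boldsymbol b,\boldsymbol\sigma)\ge\lambda^{-2}Z_{UNC}(\boldsymbol b,\lambda\boldsymbol\sigma)+(1-\lambda^{-2})Z_0.$$
Combine this with (a). ∎

Every valid tightening of (18) inherits the theorem. In particular, we may require the matrix $\boldsymbol X$ to be symmetric with $\boldsymbol X\succeq\boldsymbol{pp}'+\boldsymbol{MM}'$. This gives the same guarantee for a doubly nonnegative relaxation of the type used in [17].

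**Example 2: Grid projects**

Consider a square version of the grids tested in [7], with nodes $(i,j)$, $0\le i,j\le n$, and unit means and variances. Every path has $2n$ arcs, so (6) gives
$$Z_{DLDR}-2n\le\max_{\boldsymbol p\in\mathcal P}\sum_e\sqrt{p_e}\le\sqrt{2nm}=O(n^{3/2}).$$

For a matching lower bound, let a random path at $(i,j)$, with $i+j<n$, step to $(i+1,j)$ with probability $q=(i+1)/(i+j+2)$ and to $(i,j+1)$ otherwise. Complete the path arbitrarily after $n$ steps. As in Pólya's urn, it visits $(i,j)$ with probability $1/(i+j+1)$.

For the arc $f$ from $(i,j)$ to $(i+1,j)$, consider $\tilde\chi_f$ minus $q$ times the indicator of this visit. These variables are centered and orthogonal. The variance of each equals its covariance with $\tilde\chi_f$, namely $q(1-q)/(i+j+1)$. By (4) and Proposition 1,
$$Z_{UNC}-2n\ge\sum_{i+j<n}\sqrt{\frac{(i+1)(j+1)}{(i+j+2)^2(i+j+1)}}=\Omega(n^{3/2}).$$

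On these grids, then, the deflected linear decision rule already gives the worst case delay up to a constant factor. For independent normal activity times, however, the expected delay is $O(n)$, by the usual bound on the maximum of at most $4^n$ normal variables with variance $2n$. No bound that is valid for all uncorrelated activity times can close this gap.

### 5.1 Resource allocation

In the project management problem of [7], resources $\boldsymbol x$ are chosen from a polytope to reduce the standard deviations. More generally, let $\boldsymbol b(\boldsymbol x)$ and $\boldsymbol\sigma(\boldsymbol x)\ge\boldsymbol 0$ be affine on a polytope $\mathcal B$.

The feasible set of (18) is nonempty and compact, and it does not depend on $(\boldsymbol b,\boldsymbol\sigma)$. Its conic dual therefore has the same optimal value, and $(\boldsymbol b,\boldsymbol\sigma)$ enters the dual constraints linearly. Minimizing $Z_{PAIR}$ over $\mathcal B$ is thus a single SOCP of polynomial size. By Theorem 4, a minimizer $\hat{\boldsymbol x}$ satisfies
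$$Z_{UNC}\big(\boldsymbol b(\hat{\boldsymbol x}),\boldsymbol\sigma(\hat{\boldsymbol x})\big)\le\min_{\boldsymbol x\in\mathcal B}Z_{UNC}\big(\boldsymbol b(\boldsymbol x),\lambda\boldsymbol\sigma(\boldsymbol x)\big).$$
If the means are nonnegative on $\mathcal B$, the worst case expected completion time of $\hat{\boldsymbol x}$ is within a factor $\lambda=O(\log m)$ of the optimum.

## 6 Conclusions

For projects with uncorrelated activity times and unrestricted support, the deflected linear decision rule can overstate the standard deviations by a factor of order $m^{1/4}$, and by no more. Constraints on pairs of activities reduce the factor to $O(\log m)$ while keeping the model an SOCP of polynomial size.

We have not optimized the constant or tested the model numerically. We do not know whether the logarithm is necessary, or whether (1) is NP-hard to compute exactly. Our upper bounds remain valid when the support is restricted, for instance to nonnegative activity times, but the approximation guarantees are proved only against the unrestricted worst case.
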